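# Asymptotically Sharp Bounds on the Gap Between Noncooperative and Cooperative Demand-Side Management Under Budget-Balanced Billing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selfish owners of generation and storage devices generally incur a larger total expense than cooperating ones. We determine how far this gap can be reduced by bills that depend only on the metered loads and add up exactly to the grid cost. There are $N$ active users, each with per-slot load in an interval of length $\zeta$. The grid cost of each slot is convex and differentiable, and $J$ is the sum over the slots of the ranges of the marginal cost. For convex devices, we give an explicit rule under which every Nash equilibrium exceeds the cooperative optimum by at most $J\zeta/8$ in total, for every $N\ge2$. As $N\to\infty$, the constant $1/8$ is optimal in the worst case over grid costs, among budget-balanced rules that are continuous and convex in each user's own load. For arbitrary nonconvex devices, the optimal worst-case gap is $(1+o(1))J\zeta\sqrt{N/(4\pi)}$. It is attained with exact budget balance and cannot be improved asymptotically by giving up that balance. For convex devices and Lipschitz marginal costs, a distributed algorithm reaches an equilibrium of the first rule with any number of users.**

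***Index Terms*—Budget balance, cost sharing, demand-side management, game theory, jackknife, price of anarchy, smart grid.**

## I. Introduction

Demand-side management (DSM) relies on bills to coordinate devices that the grid operator neither owns nor observes. A good billing rule should recover the cost of supply, require no private information, and lead selfish users to an inexpensive joint schedule.

Atzeni, Ordóñez, Scutari, Palomar, and Fonollosa [1] studied this problem for users with generation and storage, and proposed two methods. Their noncooperative method suits selfish users, but it has no efficiency guarantee and its convergence condition limits the number of participants. Their cooperative method targets the aggregate expense, but it is not incentive compatible. The two performed equally well in their simulations. This does not hold in general: with the same form of tariff, the gap can grow linearly with the number of users (see Section V). Their comparison therefore raises a design question. *How close to the cooperative optimum can any billing rule bring selfish users?*

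Exact agreement is possible in special cases. Sharing the cost in proportion to daily consumption is efficient when that consumption is fixed [2], [3], which is not the case with generators or leaky batteries. Moulin [6] showed that exact efficiency and exact budget balance are compatible if and only if the cost is a polynomial of degree below $N$; see also [7]. For other costs he kept efficiency and studied the imbalance. The inefficiency of particular balanced rules is analyzed in [3], [4], [8], [9], and that of strategic storage in [5].

Other approaches ask the users for more than their loads. Additional messages permit exact Nash implementation [10], [11]. If users report their entire cost functions, excluding one at random yields budget balance with a bounded loss [12], [13]. To our knowledge, the best gap achievable for general convex costs from the loads alone has not been determined.

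In this paper, we determine that gap asymptotically, including its leading constant. With $\zeta$ the range of one user's load and $J$ the summed range of the marginal costs, the results are as follows.

1. For convex devices, an explicit balanced rule has gap at most $J\zeta/8$ for the whole population (Theorem 1).
2. For costs close to a two-block supply curve, no balanced rule with continuous bills, convex in the user's own load, does asymptotically better (Theorem 2). If such bills are a common function of the user's load and the aggregate load, as in [1], the gap is at least of order $J\zeta\sqrt N$ already for one slot (Proposition 2.1).
3. For nonconvex devices, the optimal worst-case gap is asymptotic to $J\zeta\sqrt{N/(4\pi)}$, with or without budget balance (Theorem 3).

Several ingredients are classical. Our rules are smoothed jackknife [15] versions of the equal allocation of nonseparable costs [14], and they induce potential games [16]. The upper bounds follow the pattern of smoothness and local smoothness arguments [17], [18]. Poisson weights like those in the converse of Theorem 3 appear in optimal utility design for covering games [19]. Our contributions are the two optimal smoothings, their sharp analysis, and the converses over all rules in the stated classes.

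Section II presents the model. Sections III and IV treat convex and nonconvex devices, Section V evaluates the bounds, and Section VI concludes. Proofs are in the appendices.

## II. Smart Grid Model

### A. Demand-Side Model

There are $N\ge2$ active users and $H$ time-slots. As in [1], link capacities confine each load $l_n(h)$ to $[-\zeta^{(\min)},\zeta^{(\max)}]$. We put $\zeta\triangleq\zeta^{(\min)}+\zeta^{(\max)}$ and use the shifted loads

$$x_n(h)\triangleq l_n(h)+\zeta^{(\min)}\in[0,\zeta],\qquad S(h)\triangleq\sum_n x_n(h).$$

User $n$ has a private cost $V_n:[0,\zeta]^H\to\mathbb R\cup\{+\infty\}$. It gives the least production cost at which his devices realize the load vector $\mathbf x_n$, and is infinite when they cannot. We assume that $V_n$ is lower semicontinuous and finite somewhere.

The user is *convex* if $V_n$ is convex. The generators and storage devices of [1] give convex users. On/off generators and uninterruptible appliances generally do not.

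### B. Energy Cost and Billing Model

The cost to be recovered from the active users in slot $h$ is $T_h(S(h))$. In [1], the grid cost is $L\,C_h(L)$, where $L$ is the aggregate load including the passive users. We take $T_h$ to be this cost minus any fixed payment made by the passive users.

Throughout, $T_h$ is convex and continuously differentiable on $[0,N\zeta]$, and is extended to $\mathbb R$ along its end tangents. Define

$$J_h\triangleq T_h'(N\zeta)-T_h'(0),\qquad J\triangleq\sum_hJ_h .$$

A *billing rule* $\mathbf b$ consists of real functions $b_n(\mathbf x)$ of the load profile. It may depend on $N$, $\zeta$, and the $T_h$, but not on the $V_n$. It is called

- *balanced* if $\sum_nb_n(\mathbf x)=\sum_hT_h(S(h))$ for every $\mathbf x$;
- *regular* if each $b_n$ is continuous in $\mathbf x$ and convex in $\mathbf x_n$.

Regularity makes a convex user's scheduling problem convex, as required in [1, Lemma 1]. Rules may contain lump sums, couple the slots, and treat users differently.

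### C. The Gap Between the Two DSM Approaches

A selfish user minimizes $b_n(\mathbf x)+V_n(\mathbf x_n)$. Cooperating users minimize

$$f(\mathbf x)\triangleq\sum_hT_h(S(h))+\sum_nV_n(\mathbf x_n).$$

Let $\Gamma_{\rm cvx}(\mathbf b)$ be the supremum of $f(\mathbf x)-\min f$ over all populations of convex users and all their pure Nash equilibria (NE) $\mathbf x$. Define $\Gamma_{\rm all}(\mathbf b)$ in the same way for arbitrary users. Both measure the total excess expense, not the excess per user.

The hardest costs resemble a supply curve that passes from a cheap plant to an expensive one. Write $s_+\triangleq\max(s,0)$. We call $T_h$ an *$\eta$-corner* if, for some affine function $\alpha_h$,

$$\big|T_h(S)-\alpha_h(S)-J_h\,(S-N\zeta/2)_+\big|\le\eta J_h\zeta,\qquad 0\le S\le N\zeta. \tag{1}$$

Rounding the corner produces smooth convex examples for every $\eta>0$. In asymptotic statements, $N\to\infty$ with $H$, $\zeta$, and the $J_h>0$ fixed. The $o(1)$ terms are uniform over the rules and costs concerned.

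## III. Billing for Convex Devices

### A. The Jackknife Rule

The rule is a sum over slots, so we describe one slot and omit $h$. Let

$$\hat S_n\triangleq\frac{N}{N-1}\sum_{m\ne n}x_m,\qquad w\triangleq\frac{N\zeta}{N-1},\qquad P(s)\triangleq\frac1w\int_{-w/2}^{w/2}T(s+v)\,dv. \tag{2}$$

Thus $\hat S_n$ extrapolates the aggregate load from the users other than $n$, and $P$ is a moving average of the cost. User $n$ pays

$$b_n\triangleq\frac{T(S)}N+\frac{N-1}{N}\Big(\frac1N\sum_mP(\hat S_m)-P(\hat S_n)\Big). \tag{3}$$

### B. Nash Equilibria Analysis

*Theorem 1:* The rule (2)–(3) is balanced and regular. For any convex users, a NE exists, and every NE $\mathbf x$ satisfies

$$f(\mathbf x)-\min f\le\frac\zeta8\sum_h\Big(T_h'\big(S(h)+2\zeta\big)-T_h'\big(S(h)-2\zeta\big)\Big)\le\frac{J\zeta}{8}. \tag{4}$$

*Proof:* See Appendix I-A.

*Remark 1.1:* If every $T_h'$ is $M$-Lipschitz, the gap is at most $HM\zeta^2/2$. When supply scales with the population, so that $M=O(1/N)$, the total gap tends to zero.

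*Remark 1.2:* The rule treats users symmetrically. By the mean value theorem, in each slot $b_n-b_m=(x_n-x_m)T'(\xi)$ for some $\xi$ within $2\zeta$ of $S$. Differences in load are therefore charged at a nearby marginal cost. A zero load need not give a zero bill.

*Remark 1.3:* Suppose the grid cost is a continuously differentiable convex function of $(S(1),\ldots,S(H))$ that couples the slots, for example through ramping costs. Let $J_h$ be the range of its $h$th partial derivative. Then (3), with vector aggregates and $P=T$, has $\Gamma_{\rm cvx}\le J\zeta/4$ (see Appendix I-A).

The next theorem shows that the constant in (4) cannot be lowered.

*Theorem 2:* If every $T_h$ is an $\eta$-corner, then every balanced regular rule satisfies

$$\Gamma_{\rm cvx}(\mathbf b)\ge\Big(\frac18-2\eta-o(1)\Big)J\zeta .$$

Together with Theorem 1, this gives

$$\lim_{N\to\infty}\ \sup_{\{T_h\}}\ \inf_{\mathbf b}\ \Gamma_{\rm cvx}(\mathbf b)=\frac{J\zeta}{8},$$

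where the costs have the prescribed ranges $J_h$ and the rules are balanced and regular.

*Proof:* See Appendix I-B.

The proof uses only users with linear costs, that is, generators with a constant unit cost in each slot.

The rule (3) depends on how the aggregate load is distributed among the users. Some such dependence is necessary for a symmetric rule.

*Proposition 2.1:* Let $H=1$ and let $T$ be an $\eta$-corner with $\eta\le1$. Every balanced regular rule of the form $b_n=b(x_n,S)$ satisfies

$$\Gamma_{\rm cvx}(\mathbf b)\ge\Big(\frac1{32}-o(1)\Big)J\zeta\sqrt N.$$

*Proof:* See Appendix I-C.

### C. Distributed Algorithm

The central unit of [1] already receives the individual loads, so it can evaluate (3). In the following scheme, each user sends and receives $H$ numbers per iteration and never reports $V_n$.

**Algorithm 1** Proximal Response to Marginal Bills

`Data`: Feasible loads $\mathbf x^{(0)}$ and $\tau>0$. Set $i=0$.

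`(S.1)`: The central unit sends $\mathbf p_n=\nabla_{\mathbf x_n}b_n(\mathbf x^{(i)})$ to each user $n$.

`(S.2)`: Each user returns
$$\mathbf x_n^{(i+1)}=\arg\min_{\mathbf u}\Big\{V_n(\mathbf u)+\mathbf p_n^{\rm T}\mathbf u+\frac\tau2\|\mathbf u-\mathbf x_n^{(i)}\|^2\Big\}.$$

`(S.3)`: Set $i\leftarrow i+1$ and go to `(S.1)`.

*Proposition 2.2:* Suppose the users are convex, every $T_h'$ is $M$-Lipschitz, and $\tau\ge(N+1)M$. Under the rule (2)–(3), Algorithm 1 converges to a NE. No update increases the updating user's expense when evaluated against the current loads of the others.

*Proof:* See Appendix I-D.

## IV. Billing for Nonconvex Devices

An indivisible device changes its load by a finite step, so its owner responds to the curvature of the bill as well as to its slope. A wider smoothing reduces that curvature but moves the price away from the marginal cost. The following choice makes the sum of the two resulting losses constant.

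Put $a\triangleq N\zeta^2/2$ and $\kappa\triangleq\sqrt{a/(2\pi)}=\zeta\sqrt{N/(4\pi)}$. Define a distribution function by

$$\Theta(s)\triangleq\frac\kappa a\int_0^\infty e^{-(u^2-2su)/(2a)}\,du\quad(s\le0),\qquad\Theta(s)\triangleq1-\Theta(-s)\quad(s>0).$$

In each slot we use (3), with $P$ now determined, up to an irrelevant constant, by

$$P'(s)=\int_{\mathbb R}T'(s-v)\,\Theta'(v)\,dv. \tag{5}$$

*Theorem 3:*

(a) The rule (3), (5) is balanced and regular. For arbitrary users, a pure NE exists. Every coarse correlated equilibrium, and hence every pure or mixed NE, satisfies
$$\mathsf E f(\mathbf x)-\min f\le\Big(\sqrt{\frac N{4\pi}}+4\Big)J\zeta .$$

(b) If every $T_h$ is an $\eta$-corner with $\eta\le1$, then every billing rule, whether or not balanced or regular, satisfies
$$\Gamma_{\rm all}(\mathbf b)\ge(1-o(1))\sqrt{\frac N{4\pi}}\;J\zeta .$$
This holds even when each user has at most two feasible schedules.

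*Proof:* See Appendix II.

*Remark 3.1:* The two converses have different causes. For convex users, charging everyone the entire grid cost makes every NE optimal, so the loss in Theorem 2 is due to budget balance. The loss in Theorem 3 comes from indivisibility, and no subsidy based on the loads removes it.

## V. Evaluation of the Billing Rules

We first compare (3) with per-unit billing. Take one slot, no passive users, and unit price $C(L)=(L/N)^2$, which has the form simulated in [1]. Each user consumes one unit and can generate up to half a unit at unit cost 2. Thus $\zeta=1$ and $T(S)=S^3/N^2$.

Under the bill $C(L)l_n$, the marginal bill never exceeds $1+2/N\le2$. Generating nothing is therefore a NE, with $f=N$. If every user generates $1/6$, then $f=197N/216$. The gap is thus at least $19N/216$. Under (2)–(3), it is at most $3/N$ by Remark 1.1.

In the setup of [1, Sec. V], the grid cost is $K_hL^3$, $\zeta=2.5$ kWh, and $L\ge300$ kWh. The first bound in (4) is then at most $\sum_h3K_hL(h)\zeta^2$, which is below $0.021\%$ of the grid cost. For these polynomial examples, the rule of [6] is exactly efficient when $N\ge4$. The advantage of (3) is that its guarantee covers every differentiable convex cost.

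## VI. Conclusions

We have determined the asymptotically smallest worst-case gap between noncooperative and cooperative DSM under load-based billing. It is $J\zeta/8$ for convex devices and balanced regular rules, and $(1+o(1))J\zeta\sqrt{N/(4\pi)}$ for arbitrary devices. One balanced formula attains both, with different smoothings of the grid cost.

We have not imposed voluntary participation or considered deviations by coalitions. The exact optimal gap for finite $N$ remains open. So does the optimal constant for convex devices and costs that couple the slots, which lies between $1/8$ and $1/4$.

## Appendix I: Convex Devices

For a second profile $y$ in a slot, $Y$ and $\hat Y_m$ are defined like $S$ and $\hat S_m$.

### A. Proof of Theorem 1

Balance follows by summing (3). In each slot,

$$b_n=\Psi(x)-\frac{N-1}NP(\hat S_n),\qquad\Psi(x)\triangleq\frac{T(S)}N+\frac{N-1}{N^2}\sum_mP(\hat S_m). \tag{6}$$

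The function $\Psi$ is convex and continuously differentiable, and $\hat S_n$ does not depend on $x_n$. Hence the rule is regular, and $\Phi\triangleq\sum_h\Psi_h+\sum_nV_n$ is an exact potential. It attains its minimum, and every minimizer is a NE.

Let $\mathbf x$ be a NE and $\mathbf y$ a minimizer of $f$. Adding the users' first-order conditions gives

$$f(\mathbf x)-f(\mathbf y)\le\sum_h\Big(T_h(S(h))-T_h(Y(h))+\nabla\Psi_h(x(h))^{\rm T}\big(y(h)-x(h)\big)\Big).$$

By (6), a term of this sum equals

$$\frac1N\big(T(S)-T(Y)+T'(S)(Y-S)\big)+\frac{N-1}N D, \tag{7}$$

where

$$D\triangleq T(S)-T(Y)+\frac1N\sum_mP'(\hat S_m)(\hat Y_m-\hat S_m).$$

The first part of (7) is nonpositive by convexity.

The $\hat S_m$ have mean $S$ and satisfy $|\hat S_m-S|\le\zeta$. The numbers $v_m\triangleq\hat Y_m-Y$ have mean zero and lie in an interval of length $w$, so their mean square is at most $w^2/4$.

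The expression $D$ is linear in $T$ and vanishes for affine $T$. Moreover,

$$T(s)=T(S)+T'(S)(s-S)+\int_{t\ge S}(s-t)_+\,dT'(t)+\int_{t<S}(t-s)_+\,dT'(t).$$

Hence $D=\int D_t\,dT'(t)$, where $D_t$ is the value of $D$ for the corresponding hinge.

Consider $t\ge S$; the other case follows by reflection. For this hinge, $\theta_m\triangleq P'(\hat S_m)$ is the projection of $\frac12+(\hat S_m-t)/w$ onto $[0,1]$. In particular, $\theta_m(t-\hat S_m)\le w\theta_m(\frac12-\theta_m)$. Therefore

$$\begin{aligned}
D_t&=-(Y-t)_++\frac1N\sum_m\theta_m\big((Y-t)+v_m+(t-\hat S_m)\big)\\
&\le\frac1N\sum_m\theta_m\Big(v_m+\frac w2-w\theta_m\Big)\le\frac1N\sum_m\frac{(v_m+w/2)^2}{4w}\le\frac w8 .
\end{aligned}$$

If $t-S\ge2\zeta\ge\zeta+w/2$, all $\theta_m$ vanish and $D_t\le0$. Integrating over $t$ and using $(N-1)w/N=\zeta$ proves (4). $\square$

For Remark 1.3, formula (7) holds with vector aggregates and $P=T$. Convexity and Jensen's inequality give

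$$D\le T(S)-T(Y)+\frac1N\sum_m\big(T(\hat Y_m)-T(\hat S_m)\big)\le\frac1N\sum_mT(Y+v_m)-T(Y).$$

After subtracting a linear function, $|\partial_hT|\le J_h/2$. The mean of $|v_m(h)|$ is at most $w/2$. Thus $D\le Jw/4$, as required.

### B. Proof of Theorem 2

The proof shows that a small gap forces the users' marginal bills to be close to a common price. Budget balance fixes certain Fourier coefficients of that price, and regularity makes it nondecreasing in an averaged sense. These two properties prevent it from following a corner closely.

*1) The gap at a given profile.* Let $\mathbf x$ be an interior profile and $\mathbf p_n$ a subgradient of $b_n(\cdot,\mathbf x_{-n})$ at $\mathbf x_n$. For the users $V_n(\mathbf u)=\mathbf p_n^{\rm T}(\zeta\mathbf 1-\mathbf u)$ on $[0,\zeta]^H$, the profile $\mathbf x$ is a NE. Consequently $\sum_h\ell_h(\mathbf x)\le\Gamma_{\rm cvx}(\mathbf b)$, where

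$$\ell_h(\mathbf x)\triangleq\max_{y\in[0,\zeta]^N}\Big\{T_h(S(h))-T_h(Y)+\sum_np_n(h)\big(y_n-x_n(h)\big)\Big\}\ge0. \tag{8}$$

We select the subgradient of least norm, which is a Borel function of $\mathbf x$. We may assume $\eta\le1/16$ and $\Gamma_{\rm cvx}\le J\zeta/8$, since otherwise there is nothing to prove.

Fix $r\in(0,1/10)$. Translate and rescale the loads to $[-1-r,1+r]$, so that $\zeta=2+2r$ and the corners are at zero. We only use profiles $\mathbf x$ whose coordinates lie in $[-1,1]$.

Fix a slot $h$ and the loads in all other slots, and omit $h$. Rescale money so that $J_h=1$. Remove the affine part in (1) by subtracting from each bill the corresponding affine function of the user's own load. Then $|T(S)-S_+|\le\eta\zeta$, and

$$\varepsilon(x)\triangleq\ell_h(\mathbf x)+2\eta\zeta\le A$$

for a constant $A$ independent of $N$. All error terms below are uniform in the rule and in the loads of the other slots.

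Replace $T$ by the hinge in (8), write $Y_+=\max_{\lambda\in[0,1]}\lambda Y$, and apply the minimax theorem. We obtain $\lambda(x)\in[0,1]$ such that

$$S_+-\lambda S+\sum_n\max_{|y_n|\le1+r}(p_n-\lambda)(y_n-x_n)\le\varepsilon .$$

Choose the smallest such $\lambda$, which is Borel. With $d\triangleq\lambda-\mathbb 1_{S>0}$ and $d_n\triangleq p_n-\mathbb 1_{S>0}$, this implies

$$|d|\le1,\qquad|S|\,|d|+r\sum_n|d_n-d|\le\varepsilon\le A. \tag{9}$$

*2) Test functions and a load distribution.* Put $\omega_j\triangleq j\pi/(2-2r)$. Let $G$ be a Fejér mean of the square wave $\operatorname{sgn}\cos(\omega_1s)$, of order high enough that $G\ge1-r$ on $|s|\le1-2r$. Then $|G|\le1$, and $G$ is a linear combination of the functions $\cos(\omega_js)$ for $j$ in a finite set $I$ of positive odd integers.

Let $\varphi$ be even, continuously differentiable, and nonincreasing in $|s|$, with $\varphi=2-r$ on $|s|\le1-3r$ and $\varphi=0$ on $|s|\ge1-2r$. Then

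$$\chi\triangleq1+G-\varphi\ge0 .$$

We need an even probability density $\rho$ on $[-1,1]$, bounded above and away from zero, whose characteristic function $\gamma$ vanishes at $\omega_j$ for all $j\in I$.

Let $\rho_0$ be uniform on $U\triangleq\{1-2r\le|u|\le1\}$. Its characteristic function is $\cos((1-r)\omega)\sin(r\omega)/(r\omega)$, which has the required zeros. The functions $\cos(\omega_ju)$, $j\in I$, are linearly independent on $U$. Hence there is a bounded even function $g$ supported on $U$ with $\int_{-1}^1(1+g(u))\cos(\omega_ju)\,du=0$ for all $j\in I$. For small $\delta>0$, normalizing $\rho_0+\delta(1+g)$ gives $\rho$.

From now on, the $x_n$ are independent with density $\rho$ and variance $\sigma^2$. By Fourier inversion and Laplace's method, the density of $S$ is bounded by

$$\nu_N\triangleq\frac1{2\pi}\int_{\mathbb R}|\gamma|^N\sim(2\pi\sigma^2N)^{-1/2}.$$

By (9), $\mathsf Ed^2\le\nu_N\int\min(1,A^2/s^2)\,ds=O(N^{-1/2})$. It follows that, for fixed bounded functions $v$ and $\psi$,

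$$\frac1N\sum_n\mathsf E\big[d_n\,v(x_n)\psi(S)\big]=\mathsf E[v(x_1)]\;\mathsf E[d\,\psi(S)]+O(N^{-3/4}). \tag{10}$$

Indeed, replacing $d_n$ by $d$ costs $O(1/N)$ by (9). Replacing $N^{-1}\sum_nv(x_n)$ by its mean then costs $O(N^{-1/2})(\mathsf Ed^2)^{1/2}$ by the Cauchy–Schwarz inequality. The error in (10) is $o(\nu_N)$.

We also use an integration by parts familiar from Stein's method [21]. For a bounded function $k$ with $\mathsf Ek(x_1)=0$, the function $\mathcal Kk(u)\triangleq\rho(u)^{-1}\int_u^1k\rho$ is bounded. For every Lipschitz function $B$,

$$\mathsf E[B(x_1)k(x_1)]=\mathsf E[B'(x_1)\,\mathcal Kk(x_1)]. \tag{11}$$

*3) Consequence of balance.* Let $\omega=\omega_j$ with $j\in I$. Put $k(u)=e^{i\omega u}$ and $v(u)=e^{-i\omega u}\mathcal Kk(u)$. Taking $B(u)=(i/\omega)e^{-i\omega u}$ in (11) shows that $\mathsf Ev(x_1)=i/\omega$.

As a function of $x_n\in[-1,1]$, the difference $b_n-S_+$ is Lipschitz with derivative $d_n$ almost everywhere. Hence (11) gives

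$$\mathsf E\big[(b_n-S_+)e^{i\omega S}\big]=\mathsf E\big[d_nv(x_n)e^{i\omega S}\big].$$

Average over $n$. By balance, $\sum_nb_n$ is $T(S)$ plus a constant, and the constant contributes nothing because $\gamma(\omega)=0$. Using (10) and $|T(S)-S_+|\le\eta\zeta$, we get

$$-\frac{N-1}N\mathsf E\big[S_+e^{i\omega S}\big]=\frac i\omega\,\mathsf E\big[d\,e^{i\omega S}\big]+o(\nu_N). \tag{12}$$

The identity $|s|=\pi^{-1}\int(1-\cos\theta s)\theta^{-2}d\theta$, the symmetry of $S$, and $\gamma(\omega)=0$ give

$$\mathsf E[S_+\cos\omega S]=-\frac1{2\pi}\int_{\mathbb R}\frac{\gamma(\theta)^N}{(\theta+\omega)^2}\,d\theta=-\frac{\nu_N}{\omega^2}\,(1+o(1)).$$

For the last step, note that $\gamma^2$ and $\gamma(\theta)^2/(\theta+\omega)^2$ are integrable, and $|\gamma|$ is bounded away from one outside any neighborhood of zero. The contribution from outside that neighborhood is thus exponentially small.

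The real part of (12) now reads $\mathsf E[d\cdot(-\omega\sin\omega S)]=\nu_N(1+o(1))$. Summing over the frequencies of $G$ yields

$$\mathsf E[d\,G'(S)]=\nu_N\big(G(0)+o(1)\big). \tag{13}$$

*4) Consequence of regularity.* Let $m(u)\triangleq\int_u^1z\rho(z)\,dz$ on $[-1,1]$, extended by zero. It is nonnegative, vanishes at $\pm1$, and has integral $\sigma^2$.

Fix $x_{-n}$, with sum $S_{-n}$, and put $R(u)\triangleq m(u)\chi(S_{-n}+u)\ge0$. By convexity, $p_n$ is nondecreasing in $x_n=u$, so $\int p_nR'\,du\le0$. Also $\int\mathbb 1_{S_{-n}+u>0}R'\,du=-R(-S_{-n})$. Subtracting and averaging over $x_{-n}$ gives

$$\mathsf E\Big[d_n\Big(\frac{m(x_n)}{\rho(x_n)}\chi'(S)-x_n\chi(S)\Big)\Big]\le\chi(0)\,\mathsf E\,m(-S_{-n})\le\chi(0)\sigma^2\nu_{N-1}.$$

Average over $n$ and apply (10) to both terms. The weights $m(x_n)/\rho(x_n)$ and $x_n$ have means $\sigma^2$ and $0$. Therefore

$$\mathsf E[d\,\chi'(S)]\le\nu_N\big(\chi(0)+o(1)\big). \tag{14}$$

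*5) Conclusion.* We have $\varphi'=G'-\chi'$ and $G(0)-\chi(0)=1-r$. Thus (13) and (14) imply

$$\mathsf E[d\,\varphi'(S)]\ge\nu_N(1-r-o(1)).$$

Let $W(s)\triangleq|\varphi'(s)|/|s|$, with $W(0)=0$. By (9), $d\,\varphi'(S)\le\varepsilon W(S)$. The total variation of $\varphi$ is at most 4, and $\varphi'$ vanishes on $|s|\le1-3r$. Hence $\mathsf EW(S)\le4\nu_N/(1-3r)$.

Let $Q$ be the probability law with density proportional to $W(S)\prod_n\rho(x_n)$. We have shown that $\mathsf E_Q\varepsilon\ge(1-r)(1-3r)/4-o(1)$. In the original units,

$$\mathsf E_Q\,\ell_h\ge\Big(\frac{(1-r)(1-3r)}{8(1+r)}-2\eta-o(1)\Big)J_h\zeta .$$

The law $Q$ does not depend on the loads fixed in the other slots. Draw all slots independently from $Q$, sum over $h$, and use $\sum_h\ell_h\le\Gamma_{\rm cvx}$. Letting $N\to\infty$ and then $r\to0$ proves the lower bound. The limit follows from Theorem 1 by letting $\eta\to0$. $\square$

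### C. Proof of Proposition 2.1

Normalize $\zeta=J=1$, remove the affine part in (1), and write $\Gamma=\Gamma_{\rm cvx}(\mathbf b)$. Let $N$ be large.

For $S\in[2,N-2]$ and $u,v\in[0,1]$, replace two loads $u,v$ by their mean. Balance gives $b(u,S)+b(v,S)=2b((u+v)/2,S)$. By continuity, $b(\cdot,S)$ is affine. Balance at equal loads then gives

$$b(u,S)=T(S)/N+p(S)(u-S/N)$$

for some function $p$. The convex functions $u\mapsto b(u,z+u)$ are locally Lipschitz near $u=1/8$, so $p$ is Lipschitz on $[N/4,3N/4]$. Wherever $p'(S)$ exists, the marginal bills are

$$p_n=\tilde p(S)+p'(S)(x_n-S/N),\qquad\tilde p\triangleq\frac{(N-1)p+T'}N .$$

At equal loads, $p_n=\tilde p(S)$ holds without differentiability of $p$.

Choose $\sigma_n\in\{0,\pm1\}$ with sum zero and at most one zero entry. In (8), take $x_n=S/N+\sigma_n/8$ and $y_n=x_n\pm\sigma_n/8$. This gives $|p'(S)|\le64\Gamma/(N-1)$ almost everywhere on $[N/4,3N/4]$.

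Next take equal loads with $S=N/2\pm\Delta$, where $\Delta=\sqrt N/8$, and take $y_n=1/2$. Then (8) and (1) give

$$\Delta\big(1-\tilde p(N/2+\Delta)\big)\le\Gamma+2,\qquad\Delta\,\tilde p(N/2-\Delta)\le\Gamma+2 .$$

Consequently

$$1-\frac{2(\Gamma+2)}\Delta\le\tilde p(N/2+\Delta)-\tilde p(N/2-\Delta)\le\frac{128\Delta\Gamma}{N-1}+\frac1N,$$

which implies $\Gamma\ge(1/32-o(1))\sqrt N$. $\square$

### D. Proof of Proposition 2.2

The function $P'$ is $M$-Lipschitz, $\|\nabla S\|^2=N$, and $\|\nabla\hat S_m\|^2=N^2/(N-1)$. By (6), the gradient of $\sum_h\Psi_h$ is $(N+1)M$-Lipschitz. Algorithm 1 is the forward-backward iteration for $\Phi$ with step $1/\tau$.

We use the following result [20]. Suppose the sum of a convex function with $\Lambda$-Lipschitz gradient and a proper lower semicontinuous convex function has a minimizer. Then, in finite dimension, forward-backward iterates with a constant step in $(0,2/\Lambda)$ converge to a minimizer. Here that minimizer is a NE.

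Up to a constant, the objective in (S.2) majorizes the user's expense against $\mathbf x_{-n}^{(i)}$ and agrees with it at $\mathbf x_n^{(i)}$. This proves the second assertion. $\square$

## Appendix II: Nonconvex Devices

### A. Proof of Theorem 3(a)

Direct integration gives $\Theta(0)=1/2$. Differentiation under the integral shows that $\Theta'$ is positive, even, and $1/(2a)$-Lipschitz. For $s\le0$,

$$a\Theta'(s)-s\Theta(s)=\frac\kappa a\int_0^\infty(u-s)e^{-(u^2-2su)/(2a)}\,du=\kappa .$$

By symmetry,

$$a\Theta'(s)+s_+-s\Theta(s)=\kappa\qquad\text{for all }s\in\mathbb R. \tag{15}$$

Since $P$ in (5) is convex, (6) again gives regularity and an exact potential. Balance is unchanged. A minimizer of the potential exists and is a pure NE, whether or not the users are convex.

We claim that in each slot, for all $x,y\in[0,\zeta]^N$,

$$E\triangleq T(S)-T(Y)+\sum_n\big(\Psi(y_n,x_{-n})-\Psi(x)\big)\le J_h(\kappa+4\zeta). \tag{16}$$

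The expression $E$ is linear in $T$ and vanishes for affine $T$. It therefore suffices to prove $E\le\kappa+4\zeta$ for $T(s)=(s-t)_+$, for which $P'(s)=\Theta(s-t)$.

Put $\Delta_n=y_n-x_n$ and $z_m=\hat S_m-t$. The term $T(S)/N$ of $\Psi$ contributes at most $\zeta$ to the sum in (16).

A deviation by user $n\ne m$ changes $\hat S_m$ by $N\Delta_n/(N-1)$, which has modulus at most $w$. By Taylor's theorem, it changes $P(\hat S_m)$ by at most

$$\Theta(z_m)\frac{N\Delta_n}{N-1}+\Theta'(z_m)\frac{w^2}2+\frac{w^3}{12a}.$$

Sum these bounds with the weights in (6). Since $(N-1)^2w^2/N=2a$,

$$E\le\zeta+\frac w6+\frac1N\sum_m\Big((S-t)_+-(Y-t)_++\Theta(z_m)(Y-S-\Delta_m)+a\Theta'(z_m)\Big).$$

Now $\Theta(z_m)(Y-t)\le(Y-t)_+$, $|\Delta_m|\le\zeta$, and $|S-t-z_m|\le\zeta$. Also, $s\mapsto s_+-\Theta(z_m)s$ is 1-Lipschitz. Each summand is therefore at most

$$(z_m)_+-z_m\Theta(z_m)+a\Theta'(z_m)+2\zeta=\kappa+2\zeta$$

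by (15). Since $w\le2\zeta$, this proves (16).

Let $\mathbf y$ minimize $f$. At a coarse correlated equilibrium, by definition,

$$\mathsf E\big[b_n(\mathbf x)+V_n(\mathbf x_n)\big]\le\mathsf E\,b_n(\mathbf y_n,\mathbf x_{-n})+V_n(\mathbf y_n)$$

for every $n$. Summing over $n$ and applying (16) in each slot gives $\mathsf Ef(\mathbf x)-f(\mathbf y)\le J(\kappa+4\zeta)$. $\square$

### B. Proof of Theorem 3(b)

Let $t=\lfloor N/2\rfloor$. If $N$ is odd, fix one user at load $\zeta/2$. Each of the other $2t$ users is either *off* (load $0$) or *on* (load $\zeta$).

We construct a random pair $(x,y)$ for one slot. Put

$$q_k=q_{2t-k}=\frac{t^k}{k!}\quad(0\le k\le t),\qquad Z=\sum_{k=0}^{2t}q_k .$$

Choose $k$ with probability $q_k/Z$, and let $x$ have a uniformly random set of $k$ users on. Obtain $y$ from $x$ as follows.

- If $k\le t$, switch off all users who are on, and switch on $t$ uniformly chosen users among the others.
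- If $k\ge t$, switch on all users who are off, and switch off $t$ uniformly chosen users among the others.

The two prescriptions agree when $k=t$. In every case $Y=N\zeta/2$.

For each $n$, the profile $(y_n,x_{-n})$ has the same law as $x$. To see this, take two profiles that differ only in user $n$, with $k$ and $k+1\le t$ users on. The probabilities of starting at one and moving to the other are

$$\frac{q_k}{Z\binom{2t}k}\cdot\frac t{2t-k}\qquad\text{and}\qquad\frac{q_{k+1}}{Z\binom{2t}{k+1}} .$$

They are equal because $tq_k=(k+1)q_{k+1}$. The case $k\ge t$ is symmetric, so detailed balance holds and the law is preserved.

Draw such pairs independently in all slots. Then, for any billing rule,

$$\mathsf E\big[b_n(\mathbf y_n,\mathbf x_{-n})-b_n(\mathbf x)\big]=0\qquad\text{for every }n. \tag{17}$$

For each realization, give user $n$ the feasible set $\{\mathbf x_n,\mathbf y_n\}$ and, up to a constant, the private cost $V_n=-b_n(\cdot,\mathbf x_{-n})$ on that set. Then $\mathbf x$ is a NE, so

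$$\Gamma_{\rm all}(\mathbf b)\ge\sum_h\big(T_h(S(h))-T_h(N\zeta/2)\big)+\sum_n\big(b_n(\mathbf y_n,\mathbf x_{-n})-b_n(\mathbf x)\big).$$

Take expectations. The second sum vanishes by (17), and the affine parts in (1) cancel because $\mathsf ES(h)=N\zeta/2$. Thus

$$\Gamma_{\rm all}(\mathbf b)\ge J\zeta\big(\mathsf E(k-t)_+-2\eta\big).$$

For $k<t$ we have $(t-k)q_k=(k+1)q_{k+1}-kq_k$. Symmetry and telescoping give $\mathsf E(k-t)_+=tq_t/Z$. The central limit theorem for the Poisson law gives $Z\sim e^t$. By Stirling's formula,

$$\frac{tq_t}Z\sim\sqrt{\frac t{2\pi}}\sim\sqrt{\frac N{4\pi}},$$

which completes the proof. $\square$
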